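# Covert Queueing with Power-Law Service Times: Spare Servers Decide When the Square-Root Law Holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator, Bob, runs a first-come first-served $M/G/c$ queue for a customer, Willie, who learns the durations of $n$ busy periods. Service times have a smooth power-law density with tail index $\alpha>1$, and the load $\rho<c$ is not an integer. Bob adds jobs with the same service law to ongoing busy periods. He may use any causal policy that does not know the sizes of unfinished jobs. Let $s=\lfloor c-\rho\rfloor$ be the number of spare servers. We prove that the square-root law for the number of covert jobs holds if and only if $\alpha>2(s+1)$. For every $\alpha$ and $s$, we determine the optimal number of covert jobs up to logarithmic factors. It equals $n^\gamma$ for an explicit exponent $\gamma$; with one spare server and $2\le\alpha\le4$, for example, $\gamma=3/(\alpha+2)$. If Willie instead learns the number of jobs in each busy period, the square-root law holds if and only if $\alpha>2$, whatever the number of servers. If he learns both statistics, it holds for all $\alpha>1$.

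## I. Introduction

Suppose that Willie rents a pool of servers from Bob and monitors it only through coarse usage reports. Bob would like to run other jobs on these servers while the reports continue to look normal. *Covert queueing* asks how many such jobs he can run.

The benchmark comes from covert communication. Bash *et al.* [2] showed that $n$ uses of a Gaussian channel can hide order $\sqrt n$ bits and no more. The constant in this *square-root law* was determined in [3], [4].

The same order appears in several queueing models. Soltani *et al.* [5] obtained it for packet insertion. Jiang *et al.* [6] studied a single server whose customer sees his own arrivals and departures, and found that the order drops below $\sqrt n$ when the covert jobs are too long. Yardi and Bodas introduced busy-period reports [7] and a Markovian variant [8]. Santi *et al.* [9] proved a square-root law for arbitrary attacks on finite, fully observed Markov decision processes.

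The closest work is that of Sahithi, Yardi and Ravi [1], in which Willie receives one of two statistics:

1. the number $X_i$ of jobs served in the $i$-th busy period;
2. the duration $Y_i$ of that busy period.

For Poisson insertion into an $M/M/1$ queue, they proved the square-root law for each statistic and computed its constant. They left open both general insertion mechanisms and multi-server queues.

We address the two questions together, for power-law service times and non-integer loads, and find that the scaling law itself changes. With $s=\lfloor c-\rho\rfloor$, define

$$
\gamma=\begin{cases}\max\{1/2,\,1/\alpha\}, & s=0,\\[2pt] \dfrac{1+2\theta}{2+2\theta}, & s\ge1,\end{cases}
\qquad
\theta=\max_{1\le j\le s}\frac{\big(\min\{j+1,\alpha\}-\alpha/2\big)^+}{j(\alpha-1)}. \tag{1}
$$

Our main result, Theorem 2, concerns a warden who observes durations. Up to logarithmic factors, Bob can hide $n^\gamma$ jobs, and no causal size-blind policy can hide more. The square-root law holds exactly when the service time has a finite moment of order $2(s+1)$. It can therefore fail by a power of $n$ even when the durations obey the central limit theorem. Given enough spare servers, it can fail with any prescribed number of finite moments.

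The mechanism is that old jobs provide shelter. If $j$ jobs have each been in service for a time $t$, a short job placed beside them prolongs the busy period only if all $j$ finish almost immediately. This has probability of order $t^{-j}$. The shelter is useful only while the other servers can carry Willie's load, that is, for $j\le s$. The exponent (1) balances the quality of such shelters against their rarity.

The number of spare servers is known to govern delay moments and tails [10]–[12], and our shelters use the long-job configurations familiar from that work. Our converse adds up the effects of single insertions, in the spirit of the performance-difference identity used in [9].

Section II sets up the model, and Section III gives the results for the two statistics. Section IV compares them, and Section V concludes. The supporting proofs are in the appendices.

## II. Preliminaries and Problem formulation

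### A. Preliminaries

*1) Preliminaries on the $M/G/c$ Queue.* Jobs arrive as a Poisson process of rate $\lambda$ and are served in order of arrival by $c\ge1$ identical servers. Service times are i.i.d. copies of $S$. Throughout, $S$ has a continuously differentiable density $p$ on $[0,\infty)$ such that, for some $\alpha>1$,

$$
p(x)\asymp(1+x)^{-\alpha-1},\qquad |p'(x)|\lesssim(1+x)^{-\alpha-2}. \tag{2}
$$

The Pareto density $\alpha(1+x)^{-\alpha-1}$ is an example. We assume that $\rho=\lambda\mathbb E S<c$ is not an integer, so that $c-s-1<\rho<c-s$.

A *session* is a busy period: it lasts from an arrival to an empty system until all servers are idle again.

We use the Kiefer–Wolfowitz workload vector $W=(W_1\le\dots\le W_c)$ [13]. Its positive coordinates decrease at unit rate. An arriving job waits $W_1$, its size is added to $W_1$, and the vector is reordered. These operations preserve the coordinatewise order and do not increase distances in the maximum norm. In particular, extra work cannot shorten a session or a later job's wait.

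Given the past arrivals and departures, the residual times of the jobs in service are independent. By (2), the residual time $R$ of a job of age $a-1$ satisfies

$$
\Pr(R\le u)\asymp\min\{1,u/a\},\qquad \Pr(R>a)\gtrsim1,\qquad \mathbb ER\lesssim a. \tag{3}
$$

*2) Order Notations.* The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the model parameters. The letters $\kappa$ and $C$ denote small and large such constants and may change between uses. We write $x\preceq y$, or $y\succeq x$, if $x\le y(\log n)^C$ for large $n$. For the statistic $X$, densities and integrals refer to counting measure.

### B. Problem formulation

Bob sees all past arrivals, service starts and departures, and he has private randomness. He does not see the size of an unfinished job. A *policy* inserts finitely many jobs into each ongoing session, at stopping times of this information. Insertion at a departure instant is allowed and keeps the session open. Inserted jobs join the common queue and have independent sizes with density $p$. A policy may depend on $n$ and on earlier sessions.

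Let $B_n$ be the number of insertions in $n$ sessions. The job that opens a session is not counted, because its owner has no effect on the law of $(X,Y)$. Section IV treats the variant in which Bob may open sessions.

Willie observes $U^n=(U_1,\dots,U_n)$, where $U$ is $X$, $Y$ or the pair $(X,Y)$. Its law is $P_0^n$ without insertions and $P_1^n$ under Bob's policy. Fix $\delta\in(0,1)$.

**Definition 1.** A sequence $b_n$ is *achievable* if there are policies with

$$
\limsup_{n\to\infty} D_{\rm KL}(P_0^n\|P_1^n)\le\delta\qquad\text{and}\qquad \Pr(B_n\ge b_n)\to1.
$$

It is *detectable* if there are tests whose false-alarm probability tends to zero and for which

$$
\sup_{\text{policies}}\Pr(\text{no alarm},\ B_n\ge b_n)\to0.
$$

The *square-root law* holds if $\kappa\sqrt n$ is achievable for some $\kappa>0$ and every $b_n=\omega(\sqrt n)$ is detectable.

By Pinsker's inequality, a detectable sequence is not achievable. The divergence constraint is that of [1]. We use a high-probability count because $\mathbb EB_n$ is unbounded over general policies: Bob could stay inactive with probability $e^{-\delta}$ and insert arbitrarily many jobs otherwise (compare [9, Thm. 5]).

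## III. Main results

We begin with basic estimates for sessions. Moment bounds of this kind are classical [14], but we also need tail and density bounds.

**Lemma 1.** *Let $k$ be an integer with $\rho<k\le c$.*

*(a) An $M/G/k$ queue with workload $W$ empties in mean time $O(1+W_k)$. Under any policy, $\mathbb E\sum_{i\le n}Y_i\lesssim n+\mathbb EB_n$.*

*(b) Its busy period $D$ satisfies $\Pr(D>y)\lesssim y^{-\alpha}$. If started empty, it is empty at any given time with probability at least a constant $q_0>0$.*

*(c) Without insertions, each $U\in\{X,Y\}$ satisfies $\Pr(U>y)\lesssim y^{-\alpha}$. It has a bounded renewal density, and its density $f$ satisfies*

$$(1+y)^{-\alpha-1}\lesssim f(y)\lesssim(1+y)^{-\alpha}.$$

*Proof.* See Appendix A. ∎

**Proposition 1.** *The square-root law holds for $U=(X,Y)$. In particular, $\kappa\sqrt n$ is achievable for each statistic separately.*

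*Proof.* See Appendix B. ∎

To go beyond $\sqrt n$, we mix one-session policies. For such a policy, let $B$ be its number of insertions and $b=\mathbb EB$. Let $f+\Delta$ be the resulting density of $U$, and put $\|\Delta\|^2=\int\Delta^2/f$.

**Remark 1.** Suppose that, independently in each session, Bob uses policy $k$ with probability $\eta_k$ and otherwise does nothing, where $\sum_k\eta_k\le1/2$. Since $-\log(1+x)\le -x+x^2$ for $x\ge-1/2$,

$$
D_{\rm KL}(P_0^n\|P_1^n)\le n\Big\|\sum_k\eta_k\Delta_k\Big\|^2. \tag{4}
$$

If each policy satisfies $\mathbb EB^2\lesssim tb$, then $\operatorname{Var}B_n\lesssim t\,\mathbb EB_n$. Hence $\Pr(B_n\ge\mathbb EB_n/2)\to1$ whenever $\mathbb EB_n=\omega(t)$.

**Lemma 2.** *Put $m_j=\min\{j,\alpha-1\}$. Assume that either*

- *$j=0$, $\alpha\le2$ and $U\in\{X,Y\}$, or*
- *$1\le j\le s$ and $U=Y$.*

*For every large integer $t$, there is a one-session policy with $b\gtrsim t^{-j(\alpha-1)}$, $\mathbb EB^2\lesssim tb$ and $\Delta=\Delta'+\Delta''$, where $\Delta'$ is supported in $[t,6t]$ and*

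$$
\|\Delta'\|\lesssim b\,t^{\alpha/2-1-m_j},\qquad \|\Delta''\|\lesssim b\,t^{-\alpha/2}. \tag{5}
$$

*If $j=\alpha-1$, the first bound has an extra factor $\log t$.*

*Proof.* See Appendix C. ∎

Since $m_j\le\alpha-1$, the bound on $\|\Delta'\|$ also holds for $\|\Delta\|$.

**Proposition 2.** *If Lemma 2 applies with $\alpha=2(j+1)$, then $\kappa\sqrt{n\log n}$ is achievable for some $\kappa>0$.*

*Proof.* Here $m_j=j\ne\alpha-1$, so $\|\Delta'\|\lesssim b$. Use all scales $t=8^k$ above a large constant for which $t^{j(\alpha-1)+1}\le n^{1/4}$. There are $N\asymp\log n$ of them. Choose $\eta_kb_k=\kappa/\sqrt{nN}$, so that $\sum_k\eta_k\to0$.

The $\Delta_k'$ have disjoint supports, and $\sum_k\|\Delta_k''\|/b_k\lesssim1$. Thus (4) is $O(\kappa^2)$, while $\mathbb EB_n=\kappa\sqrt{nN}$. Remark 1 completes the proof. ∎

### A. Results on Statistic $U=X$

**Theorem 1.** *In the model of Section II, the square-root law holds for $U=X$ if and only if $\alpha>2$. For $\alpha\le2$, the sequence $n^{1/\alpha}/\log n$ is achievable and $n^{1/\alpha}\log n$ is detectable.*

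*Proof. Achievability:* Let $\alpha\le2$. Apply Lemma 2 with $j=0$, $t=\lceil n^{1/\alpha}/\log n\rceil$ and $\eta b=\kappa t^{1-\alpha/2}/\sqrt n$. Then $\eta\to0$, the bound (4) is $O(\kappa^2)$, and $\mathbb EB_n\asymp t(\log n)^{\alpha/2}$. Hence $t$ is achievable, and the square-root law fails for $\alpha<2$. Proposition 2 shows that it fails for $\alpha=2$. Proposition 1 gives achievability for $\alpha>2$.

*Converse:* Give each session its own independent input stream. Let $X_i^{(0)}$ be the count that this stream would produce without insertions. These variables are i.i.d. with the null law, and monotonicity gives

$$\sum_iX_i\ge\sum_iX_i^{(0)}+B_n.$$

For $\alpha>2$, the deviation $\sum_iX_i^{(0)}-n\mathbb E_0X$ is $O(\sqrt n)$ in probability. For $\alpha\le2$, it is $O(n^{1/\alpha}\sqrt{\log n})$ in probability, by Lemma 1(c) and truncation at $n^{1/\alpha}$. In both cases Willie raises an alarm when $\sum_iX_i>n\mathbb E_0X+b_n/2$. ∎

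### B. Results on Statistic $U=Y$

For the converse, we may assume that *every inserted job enters service immediately*. To see this, draw each service time when the service starts, which does not change the law of the system. Let Bob hold his jobs in a private buffer and release one whenever a server is idle and nobody is waiting. By induction, all service starts and completions occur at the original times. Bob can therefore simulate his original policy, and $(Y^n,B_n)$ is unchanged.

From now on, sizes are again attached to jobs, and each session has its own independent input stream. Let $Y_i^{(k)}$ be the duration of session $i$ if only its first $k$ insertions are made. This is nondecreasing in $k$, and the $Y_i^{(0)}$ are i.i.d. with the null law.

We associate three objects with an insertion.

- Its *scale* $t$ is one plus the age of the session.
- Its *profile* $a_1\ge\dots\ge a_c$ lists one plus the ages of the jobs already in service, with the value 1 for an idle server. Thus $1\le a_i\le t$.
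- The variables $Y^+\ge Y^-$ are the remaining session lengths with and without this job, if no further job is inserted.

**Lemma 3.** *There is a constant $K$ such that, for every insertion, the quantity*

$$
e=\mathbb E\big[\min\{Y^+,Kt\}-\min\{Y^-,Kt\}\,\big|\,\text{Bob's information}\big]
$$

*satisfies*

$$
e\gtrsim u^{1-\alpha}\prod_{i=1}^c\min\{1,u/a_i\}\qquad(1\le u\le t), \tag{6}
$$

$$
e\gtrsim t^{-s}\big(\log(1+t)\big)^{-c}. \tag{7}
$$

*Proof.* See Appendix D. ∎

Let $h:[0,\infty)\to[0,1]$ be nondecreasing. For the $k$-th insertion in session $i$, let $g_{ik}$ be the conditional expectation of $h(Y_i^{(k)})-h(Y_i^{(k-1)})$ given Bob's information at that moment. Set $g_{ik}=0$ if this insertion is not made, and put $G=\sum_{i,k}g_{ik}$.

**Lemma 4.** *Let $x\ge1$, and raise an alarm if $\sum_ih(Y_i)>n\mathbb E_0h(Y)+x/4$. The false-alarm probability is at most $16n\mathbb E_0h(Y)^2/x^2$. Under every policy,*

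$$
\Pr(\text{no alarm},\ G\ge x)\le\frac{16n\mathbb E_0h(Y)^2}{x^2}+\frac{24}{x}.
$$

*Proof.* See Appendix E. ∎

The next lemma limits the supply of shelters. Write $\Pi=\prod_{i\le s}a_i^{\alpha-1}$.

**Lemma 5.** *Let $Q=Q_n\ge1$ be deterministic. Uniformly over policies with $B_n\le n$, the following hold in the first $n$ sessions with probability $1-o(1)$.*

*(a) Every time interval of length $a\ge1$ contains $O(a\log n)$ service starts.*

*(b) Every insertion with $t\le n$ has $a_{s+1}=O(\log n)$.*

*(c) The number of insertions with $t\le n$ and $\Pi>Q$ is $\preceq n/Q$.*

*Proof.* See Appendix F. ∎

**Theorem 2.** *Consider the model of Section II, with service density (2) and non-integer load $\rho<c$. Let $U=Y$, and let $\gamma$ be given by (1).*

*(a) The square-root law holds if and only if $\alpha>2(s+1)$, or equivalently $\mathbb ES^{2(s+1)}<\infty$.*

*(b) For every $\alpha>1$, there are constants $\kappa,C>0$ such that $\kappa n^\gamma/\log n$ is achievable and $n^\gamma(\log n)^C$ is detectable.*

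*Proof. Achievability:* Note that $\gamma>1/2$ exactly when $\alpha<2(s+1)$. Proposition 1 covers $\gamma=1/2$. At $\alpha=2(s+1)$, Proposition 2 with $j=s$ shows that the square-root law fails. For $s=0$ and $\alpha<2$, the achievability proof of Theorem 1 applies unchanged.

It remains to treat $s\ge1$ and $\theta>0$. Let $j$ attain the maximum in (1), so that $m_j+1-\alpha/2=\theta j(\alpha-1)$. In Lemma 2, take

$$
t=\Big\lceil n^{1/(2(1+\theta)j(\alpha-1))}\Big\rceil,\qquad \eta b=\frac{\kappa\,t^{-j(\alpha-1)}}{\log t}.
$$

Then $\eta\to0$, and (4) is $O(\kappa^2nt^{-2(1+\theta)j(\alpha-1)})=O(\kappa^2)$. Also $\mathbb EB_n\asymp n^\gamma/\log n$. This is $\omega(t)$, because $n^\gamma\asymp t^{1+2m_j+(j-1)(\alpha-1)}$. Remark 1 gives the claim.

*Converse:* For parameters $r>0$ and $T\ge1$, let

$$
h(y)=\min\Big\{1,\Big(\frac{1+y}{(K+1)T}\Big)^r\Big\}.
$$

Willie uses the test of Lemma 4 and also raises an alarm if some $1+Y_i$ exceeds $T$. If there is no alarm, every insertion has $t\le T$. Since $h'(y)\gtrsim T^{-r}t^{r-1}$ for $t<1+y<(K+1)t$, each insertion then satisfies

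$$
g_{ik}\gtrsim T^{-r}t^{r-1}e. \tag{8}
$$

First let $\alpha>2(s+1)$. Choose $r\in(s+1,\alpha/2)$ and $T=n^{1/(2r)}$. Lemma 1 gives $n\mathbb E_0h^2\lesssim1$ and $n\Pr_0(1+Y>T)\to0$. By (7) and (8), no alarm implies $G\ge\kappa B_n/\sqrt n$. Lemma 4 with $x=\kappa b_n/\sqrt n$ shows that every $b_n=\omega(\sqrt n)$ is detectable.

Now let $\alpha\le2(s+1)$. Choose $r=\alpha/2$, $T=(n\log n)^{1/\alpha}$ and $x=\log n$. Again $n\mathbb E_0h^2\lesssim nT^{-\alpha}\log T\lesssim1$ and $n\Pr_0(1+Y>T)\to0$.

All tests used here are monotone in the $Y_i$, so halting Bob after $n$ insertions cannot create an alarm. Since $\gamma<1$, we may therefore assume $B_n\le n$. Put $w=t^{\alpha/2-1}e$. By (6), (8) and Lemmas 4 and 5, outside an event of vanishing probability, no alarm implies

$$
\sum_{\text{insertions}}w\preceq\sqrt n,\qquad
w\succeq t^{\alpha/2-1}u^{1-\alpha}\prod_{i\le s}\min\{1,u/a_i\}\quad(1\le u\le t). \tag{9}
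$$

We deduce $B_n\preceq n^\gamma$ in three cases.

*Case 1: $s\ge1$ and $\alpha\ge2$.* Put $d_j=\log(a_j/a_{j+1})$ for $j<s$ and $d_s=\log a_s$. These numbers are nonnegative, and

$$
\log a_1=\sum_jd_j,\qquad \log\Pi=\sum_jj(\alpha-1)d_j.
$$

Let $J=\lceil\alpha-1\rceil$. Take $u=a_J$ if $J\le s$, and $u=1$ otherwise. In either case,

$$
-\log\Big(u^{1-\alpha}\prod_{i\le s}\min\{1,u/a_i\}\Big)=\sum_jm_jd_j.
$$

Since $t\ge a_1$, (9) and the definition of $\theta$ give

$$
\frac1w\preceq\exp\Big(\sum_j(m_j+1-\alpha/2)d_j\Big)\le\Pi^\theta.
$$

Hence the number of insertions with $\Pi\le Q$ is $\preceq\sqrt n\,Q^\theta$. By Lemma 5(c), the number of others is $\preceq n/Q$. Both bounds equal $n^\gamma$ for $Q=n^{1/(2+2\theta)}$.

*Case 2: $s\ge1$ and $\alpha<2$.* Here $\gamma=(2\alpha-1)/(3\alpha-2)$. Put $t_*=n^{1/(3\alpha-2)}$. Taking $u=t$ in (9) gives $w\succeq t^{-\alpha/2}$. So the number of insertions with $t\le3t_*$ is $\preceq\sqrt n\,t_*^{\alpha/2}=n^\gamma$.

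Let Willie also raise an alarm if

$$\sum_i(Y_i-t_*)^+>nt_*^{1-\alpha}\log n=n^\gamma\log n.$$

By Markov's inequality, this adds $O(1/\log n)$ to the false-alarm probability. If there is no alarm, Lemma 5(a) bounds the number of insertions with $t>3t_*$ by $O(n^\gamma\log^2n)$.

*Case 3: $s=0$ and $\alpha\le2$.* Taking $u=1$ gives $w\succeq T^{\alpha/2-1}$. Therefore $B_n\preceq\sqrt n\,T^{1-\alpha/2}\preceq n^{1/\alpha}$. ∎

## IV. Discussion

The table lists the exponents in Theorems 1 and 2.

| Statistic | $\alpha=3/2$ | $\alpha=2$ | $\alpha=3$ | $\alpha=4$ | $\alpha=5$ | $\alpha=6$ |
|---|---|---|---|---|---|---|
| $X$ (any $s$), or $Y$ with $s=0$ | 2/3 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $Y$, $s=1$ | 4/5 | 3/4 | 3/5 | 1/2 | 1/2 | 1/2 |
| $Y$, $s=2$ | 4/5 | 3/4 | 7/11 | 4/7 | 9/17 | 1/2 |
| $Y$, $s=3$ | 4/5 | 3/4 | 7/11 | 13/22 | 5/9 | 17/32 |

The exponent for $X$ never exceeds that for $Y$. It is strictly smaller exactly when $s\ge1$ and $\alpha<2(s+1)$. Thus the choice of statistic, which affects only a constant in [1], can change the power of $n$.

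The comparison in [1] uses data processing, on the premise that the law of $Y$ given $X$ does not depend on the arrival rate. That route is not available here. Even in the $M/M/1$ queue with service rate $\mu$, the law of $Y$ given $X=k$ is Erlang with shape $2k-1$ and rate $\lambda+\mu$.

Theorem 2 remains true if Bob may also open sessions, all his jobs are counted, and Willie sees the idle periods as well as the durations. Our policies open no sessions, so under them the idle periods carry no information. Conversely, suppose Bob opens at least $b_n/2$ sessions. Then Willie's Poisson stream has at most $n-b_n/2$ arrivals during the total idle time $I$. For $b_n=\omega(\sqrt n)$, the additional test $\lambda I<n-b_n/4$ detects this.

With exponential service times, old jobs give no shelter. The proof of (6) with $u=1$ then yields $e\gtrsim1$, and the first part of the converse applies with $r=1$. So in the stable $M/M/c$ queue, the square-root law for durations holds against all policies of Section II.

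## V. Conclusion and future work

For the $M/G/c$ queue with smooth power-law service times and non-integer load, we found the optimal covert exponent under each busy-period statistic, over all causal size-blind policies. The square-root law requires a finite second moment when Willie counts jobs. It requires a finite moment of order $2(s+1)$ when he measures durations.

Outside the square-root regime, our bounds differ by logarithmic factors. Integer loads remain open, because a shelter can then leave the other servers critically loaded. We have also not treated an operator who knows job sizes, or whose jobs follow a different law from Willie's.

## Appendix A: Proof of Lemma 1

*(a)* Let $|W|$ be the Euclidean norm, and define

$$
L(W)=|W|+K_1\big(1-e^{-(\lambda+1)W_k}\big).
$$

For $W\ne0$, the first term decreases at rate $\sum_iW_i/|W|\ge1$. An arrival of size $S$ increases it by at most $W_1S/|W|+\min\{S,S^2/|W|\}$. Since $W_1\le\sum_iW_i/k$, its drift is at most

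$$
-(1-\rho/k)+\lambda\,\mathbb E\min\{S,S^2/|W|\}.
$$

The expectation is bounded and tends to zero as $|W|\to\infty$. The second term of $L$ has drift at most $-K_1e^{-(\lambda+1)W_k}$. For large $K_1$, the drift of $L$ is therefore at most $-\nu$ at every $W\neq0$, where $\nu=(1-\rho/k)/2$.

By optional stopping, the mean emptying time is at most $L(W)/\nu$. Any job raises $L$ by at most its size plus $K_1$, and the size of an inserted job is independent of the decision to insert it. Hence

$$\nu\,\mathbb E\sum_iY_i\le(\mathbb ES+K_1)(n+\mathbb EB_n).$$

*(b)* Fix $1<r<\min\{\alpha,2\}$. For large $y$, put

$$\xi=\frac{2\alpha\log y}{\nu y},\qquad \epsilon=\frac{(r-1)\nu}{4\alpha}.$$

A busy period contains $1+\lambda\mathbb ED<\infty$ jobs on average. So it contains a job larger than $\epsilon y$ with probability $O(y^{-\alpha})$.

Delete all such jobs from the input, which can only decrease the drift of $L$. Since $e^x-1-x\le x^re^x$ for $x\ge0$,

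$$
\mathbb E\big[e^{\xi(S+K_1)}-1-\xi(S+K_1);\,S\le\epsilon y\big]\lesssim\xi^ry^{(r-1)/2}=o(\xi).
$$

Thus $\exp(\xi L(W(v))+\xi\nu v/2)$ is a supermartingale until the queue empties, and its initial mean is bounded. The truncated busy period exceeds $y$ with probability $O(e^{-\xi\nu y/2})=O(y^{-\alpha})$.

The probability of being empty at time $v$ is at least $e^{-\lambda v}$. By the renewal theorem, it tends to $1/(1+\lambda\mathbb ED)$. This gives $q_0$.

*(c)* The tail bound for $Y$ is part (b). If $X>y$, then either $Y>y/(2\lambda)$ or more than $y-1$ jobs arrive by time $y/(2\lambda)$. This gives the tail bound for $X$, and its other upper bounds follow at once.

The hazard rate of $S$ is bounded, so a session ends at a bounded rate. Therefore $Y$ has a density $f(y)\lesssim\Pr(Y\ge y)$ and a bounded renewal density.

For the lower bounds, fix the input after time 0. Let $W^z(v)$ be the workload just before time $v$ when the opening job has size $z$, with the queue continued through its idle periods. Let $z_v\le v$ be the infimum of the sizes for which the first session lasts beyond $v$.

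For $z<z_v$, the queue has emptied by time $v$, so $W^z(v)=W^0(v)$. By continuity, this also holds at $z=z_v$. On the event $W^0(v)=0$, every $z\in(z_v,z_v+1)$ therefore gives a session that is still running at $v$ with $W_c^z(v)\le1$. The opening job has such a size with conditional probability $\gtrsim(1+v)^{-\alpha-1}$.

For $Y$ and $y\ge3$, take $v\in[y-3,y-2]$, where $\Pr(W^0(v)=0)\ge q_0$. Require an arrival at $v$ of size $y-v-W_1\in[1,3]$, and no further arrival before $y$. The session then ends at $y$. Integrating over $v$ gives $f(y)\gtrsim y^{-\alpha-1}$. For $y\le3$, use $f(y)\ge p(y)e^{-\lambda y}$.

For $X$, let $v$ be the time of the $(y-1)$-th arrival after time 0. By the discrete renewal theorem and the law of large numbers, $\Pr(W^0(v)=0,\ v\le2y/\lambda)\gtrsim1$ for large $y$. If this job has size at most 1 and nothing arrives in the next two time units, then $X=y$. The finitely many remaining values of $f$ are positive. ∎

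## Appendix B: Proof of Proposition 1

*Achievability.* Let Bob insert a Poisson stream of rate $\lambda_b=\kappa/\sqrt n$ during sessions, as in [1]. The unlabelled record of arrival times and sizes in one session has likelihood ratio $(1+\lambda_b/\lambda)^{X-1}e^{-\lambda_bY}$. Since $\mathbb E_0[X-1]=\lambda\mathbb E_0Y$, data processing gives

$$
D_{\rm KL}(P_0^n\|P_1^n)\le n\,\mathbb E_0Y\,\big(\lambda_b-\lambda\log(1+\lambda_b/\lambda)\big)\lesssim\kappa^2.
$$

During the services of the opening jobs alone, Bob inserts $(1+o(1))\kappa\sqrt n\,\mathbb ES$ jobs in probability.

*Converse.* On the clock that runs only during sessions, Willie's arrivals form a Poisson process. Let $\mathcal M$ be its compensated martingale. Then

$$
\sum_i(X_i-1-\lambda Y_i)=B_n+\mathcal M\Big(\sum_iY_i\Big).
$$

Willie raises an alarm if the left side exceeds $b_n/2$ or if $\sum_iY_i>2n\mathbb E_0Y$. By Doob's inequality and the law of large numbers, both probabilities in the definition of detectability are $O(n/b_n^2)+o(1)$. ∎

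## Appendix C: Proof of Lemma 2

By Lemma 1(c), $\|\Delta\|^2\lesssim\int\Delta(y)^2(1+y)^{\alpha+1}dy$.

### A. The case $j=0$

Bob draws $\sigma$ uniformly from $[t,2t]$. Whenever the system empties while the current value of $U$ is at most $\sigma$, he inserts a job. The final value $\hat U$ is the first partial sum above $\sigma$ of i.i.d. copies of $U$. Standard renewal estimates give $b\asymp t$ and $\mathbb EB^2\lesssim t^2$.

With $\mathsf u$ the renewal density, $\hat U$ has density

$$
\hat f(y)=\Pr(\sigma<y)f(y)+\int\mathsf u(x)f(y-x)\Pr(x\le\sigma<y)\,dx.
$$

This vanishes for $y\le t$. Since $\Pr(x\le\sigma<y)\le(y-x)/t$ and $\mathbb E_0U<\infty$, it is $O(1/t)$ everywhere. Hence $\Delta'=\hat f\,\mathbf 1_{[t,4t]}$ satisfies $\|\Delta'\|\lesssim t^{\alpha/2}$.

For $y\ge4t$, the same formula gives $\hat f(y)\lesssim y^{-\alpha}$. Wald's identity gives

$$\Pr(\hat U>y)\le(b+1)\Pr\nolimits_0(U>y-2t)\lesssim ty^{-\alpha}.$$

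Therefore $\|\hat f\,\mathbf 1_{(4t,\infty)}\|^2\lesssim\mathbb E[\hat U;\hat U>4t]\lesssim t^{2-\alpha}$. As $\|f\|=1$ and $\alpha\le2$, the remainder $\Delta''=\hat f\,\mathbf 1_{(4t,\infty)}-f$ satisfies (5).

### B. The case $1\le j\le s$

*The policy.* Fix a Lipschitz probability density $\phi$ on $\mathbb R$ that is supported in $[1,2]$. Let $q(v)\ge q_0$ be the probability that an $M/G/(c-1)$ queue, started empty, is empty at time $v$.

Bob draws $\sigma$ with density $\phi(\sigma/t)/t$. If at time $\sigma$ the opening job is still in service and is alone, he becomes *active* with probability $q_0/q(\sigma)$. An active Bob acts during $[\sigma+2t,\sigma+3t]$, as long as the session lasts. He inserts a job whenever the system holds exactly $j$ jobs, each of which has been in service for at least $t$. He stops after $t$ insertions, so $\mathbb EB^2\le tb$.

Let $V$ be the residual time of the opening job at $\sigma$. On the active event, $(\sigma,V)$ has sub-probability density

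$$
\psi_v(\sigma)=q_0\,t^{-1}\phi(\sigma/t)\,p(\sigma+v).
$$

By (2), the marginal density of $V$ on this event is $\asymp(t+v)^{-\alpha-1}$, and

$$
|\psi_v(x)-\psi_v(x')|\lesssim t^{-2}(t+v)^{-\alpha-1}\min\{|x-x'|,t\}. \tag{10}
$$

*The number of insertions.* Bob is active and $V>3t$ with probability $\gtrsim t^{-\alpha}$. In that case call the opening job *long*. Call a later job long if its size exceeds $3t$.

Suppose the system holds exactly $i<j$ jobs, all long. The other servers form a stable, empty $M/G/(c-i)$ queue. For $k\le\kappa t$, consider the event that its $k$-th busy period begins within time $t/j$ and opens with a long job. By Markov's inequality, each of these events has probability $\gtrsim t^{-\alpha}$. They are disjoint, so their union has probability $\gtrsim t^{1-\alpha}$.

Repeat this step $j-1$ times. With total probability $\gtrsim t^{-\alpha-(j-1)(\alpha-1)}$, the system holds exactly $j$ jobs, all long, at some time in $[\sigma,\sigma+t]$. The other servers are then idle at $\sigma+2t$ with probability at least $q_0$.

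From that time on, Bob's insertions start consecutive $M/G/(c-j)$ busy periods. By Markov's inequality, he makes $\gtrsim t$ insertions with probability at least $1/2$. Hence $b\gtrsim t^{-j(\alpha-1)}$.

*The effect of one insertion.* On the active event, write $\sigma+Z_k$ for the duration when only the first $k$ insertions are made. At the $k$-th insertion, let $R_k$ be the largest residual time of the $j$ old jobs. Let $D_k$ be the busy period of a $(c-j)$-server queue opened by the inserted job and fed by Willie's subsequent arrivals.

Compare the systems with $k-1$ and $k$ insertions. By monotonicity, $D_k$ time units after the insertion, neither contains any job other than the $j$ old ones. If $R_k>D_k$, both sessions are still running at that time and are in the same state. Otherwise both have ended. Consequently,

$$
0\le Z_k-Z_{k-1}\le D_k\mathbf 1\{R_k\le D_k\}, \tag{11}
$$

and $Z_{k-1},Z_k\in[2t,3t+D_k]$ whenever they differ.

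Given Bob's information, $D_k$ is independent of $R_k$ and has the law of an $M/G/(c-j)$ busy period $D$. By (3), the conditional probability that $R_k\le u$ is $\lesssim\min\{1,u/t\}^j$.

*The change of density.* The variables $B,Z_k,D_k,R_k$ are functions of $V$ and of the fresh input after time $\sigma$. They do not otherwise depend on $\sigma$, because the opening job automatically meets the age requirement. Writing $\mathbb E_v$ for expectation over the fresh input with $V=v$, we get

$$
\Delta(y)=\int_0^\infty\mathbb E_v\sum_{k=1}^{B}\big[\psi_v(y-Z_k)-\psi_v(y-Z_{k-1})\big]\,dv.
$$

Let $\Delta'$ collect the terms with $D_k\le t$, and let $\Delta''$ collect the rest. Each nonzero bracket is supported on two intervals of length $t$ inside $[3t,5t+D_k]$. In particular, $\Delta'$ is supported in $[t,6t]$. By (10) and (11), the norm of a bracket is

$$
\lesssim(t+v)^{-\alpha-1}\,t^{-3/2}\min\{D_k,t\}\,(t+D_k)^{(\alpha+1)/2}\,\mathbf 1\{R_k\le D_k\}.
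$$

The first factor is comparable to the density of $V$. Minkowski's inequality, followed by conditioning at each insertion, gives

$$
\|\Delta'\|\lesssim b\,t^{\alpha/2-1-j}\,\mathbb E[D^{j+1};D\le t],\qquad
\|\Delta''\|\lesssim b\,t^{-1/2}\,\mathbb E[D^{(\alpha+1)/2};D>t].
$$

By Lemma 1(b), the first expectation is $O(t^{j-m_j})$, or $O(\log t)$ if $j=\alpha-1$. The second is $O(t^{(1-\alpha)/2})$, since $(\alpha+1)/2<\alpha$. This proves (5). ∎

## Appendix D: Proof of Lemma 3

*Proof of (6).* By (3), all jobs already in service have residual time at most $u$ with probability $\gtrsim\prod_i\min\{1,u/a_i\}$. Nobody is waiting, so Lemma 1(a) then gives $Y^-\le K_0u$ with conditional probability at least $1/2$, for a constant $K_0$.

Independently, the inserted job is larger than $2K_0u$ with probability $\gtrsim u^{-\alpha}$, in which case $Y^+\ge2K_0u$. Since $Y^+\ge Y^-$ always holds, (6) follows for any $K\ge2K_0$.

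*An overload estimate.* Put $k_0=c-s-1<\rho$, and choose $M$ with $\lambda\mathbb E\min\{S,M\}>k_0$. For a time interval $I$, let $A(I)$ be the sum of $\min\{S,M\}$ over Willie's arrivals in $I$.

Suppose that $s+1$ jobs stay in service throughout $I$ and that nobody is waiting at its end. Then all arrivals in $I$ have started on the other $k_0$ servers, and at most one per server is unfinished. Hence

$$
A(I)\le k_0(|I|+M). \tag{12}
$$

Every interval of length $\ell$ contains one of length $\ell-1$ with an integer left endpoint. Chernoff's bound therefore gives, for $T\ge1$,

$$
\Pr\big(\text{(12) holds for some } I\subset[0,T]\text{ of length }\ell\big)\lesssim Te^{-\kappa\ell}. \tag{13}
$$

*Proof of (7).* Let $\ell=(2/\kappa)\log t$, with $\kappa$ from (13). If $t$ is bounded, or if $a_{s+1}\le\ell+1$, use (6) with $u=1$. Otherwise $s+1$ jobs have age greater than $\ell$.

Measure time from the insertion, and consider the system without the inserted job. Put $\epsilon=1/(4c)$, and let $\zeta$ be the first time at or after $\epsilon$ at which a server is idle.

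Consider two independent events:

- The $s+1$ oldest jobs remain in service beyond time $\ell$. By (3), this has probability $\gtrsim1$.
- $A((0,v])>k_0(v+M)$ for all $v\ge\epsilon$. This has a fixed positive probability, by the strong law of large numbers together with a sufficiently large burst of arrivals in $(0,\epsilon]$.

On their intersection, (12) forces $\ell<\zeta\le Y^-$.

By (3) and Lemma 1(a), $\Pr(Y^->Kt-1)=O(1/K)$. By (13), the probability that $\ell<\zeta\le Kt$ and that $s+1$ jobs have age greater than $\ell$ at time $\zeta$ is $O(K/t)$. Choose $K$ large, and then $t$ large. The following event then has probability $\gtrsim1$:

$$
\ell<\zeta\le\min\{Y^-,Kt-1\},\quad\text{and at most $s$ jobs have age greater than $\ell$ at }\zeta.
$$

This event is determined by the arrivals and departures up to $\zeta$. Given that history, (3) shows that with probability $\gtrsim t^{-s}\ell^{-c}$ all residual times are at most $\epsilon$ and nothing arrives in $(\zeta,\zeta+\epsilon]$. In that case $Y^-\le\zeta+\epsilon$.

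Finally, require the inserted job to have size at least 1, which is an independent event of positive probability. The system without this job keeps all servers busy on $[\epsilon,\zeta)$. So the system with it has done at most $c\epsilon$ more work by time $\zeta$, and it still holds at least $1-c\epsilon=3/4$ units of work. Hence $Y^+\ge\zeta+3\epsilon$. The truncated lengths differ by at least $2\epsilon$, which proves (7). ∎

## Appendix E: Proof of Lemma 4

The false-alarm bound is Chebyshev's inequality.

For the second bound, halt Bob after the first insertion at which the running sum of the $g_{ik}$ reaches $x$. This leaves the event $\{G\ge x\}$ unchanged and can only decrease the $Y_i$. We may therefore assume $G\le x+1$.

Put $H_i=h(Y_i)-h(Y_i^{(0)})\in[0,1]$ and $G_i=\sum_kg_{ik}$. By telescoping, the variables $H_i-G_i$ are martingale differences across sessions. Also $\mathbb EH_i^2\le\mathbb EH_i=\mathbb EG_i$.

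At the $k$-th insertion, the conditional mean of $\sum_{l\ge k}g_{il}$ equals that of $h(Y_i)-h(Y_i^{(k-1)})$, which is at most 1. Thus

$$
\mathbb EG_i^2\le2\,\mathbb E\sum_kg_{ik}\sum_{l\ge k}g_{il}\le2\,\mathbb EG_i.
$$

Since $H_i$ and $G_i$ are nonnegative, it follows that

$$\mathbb E\Big(\sum_iH_i-G\Big)^2\le3\,\mathbb EG\le6x.$$

Hence $\Pr(G\ge x,\ \sum_iH_i<x/2)\le24/x$.

If $\sum_iH_i\ge x/2$ and there is no alarm, then $\sum_ih(Y_i^{(0)})\le n\mathbb E_0h(Y)-x/4$. Chebyshev's inequality bounds the probability of this event by $16n\mathbb E_0h(Y)^2/x^2$. ∎

## Appendix F: Proof of Lemma 5

Number the jobs of all sessions in the order in which they enter service. Their sizes $S_1,S_2,\dots$ are i.i.d., because a job's size affects nothing before its service starts. Extend this sequence with independent copies if necessary.

The mean number of jobs is $n+\mathbb EB_n+\lambda\mathbb E\sum_iY_i$, which is $O(n)$ by Lemma 1(a). So there are at most $n\log n$ jobs with probability $1-o(1)$.

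*(a)* By Chernoff's bound, with probability $1-o(1)$, every block of $m\ge C\log n$ consecutive indices up to $n\log n$ satisfies $\sum\min\{S_k,1\}\ge\kappa m$. The jobs that start in an interval of length $a$ have consecutive indices and satisfy $\sum\min\{S_k,1\}\le c(a+1)$. This proves (a).

*(b)* Nobody is waiting when a job is inserted. So if $a_{s+1}>\ell+1$, then (12) holds for the preceding interval of length $\ell$. Apply (13) with $T=n$ and $\ell=C\log n$ to each of the $n$ input streams.

*(c)* Round each $a_i$, $i\le s$, down to a power of two $A_i$. There are $O((\log n)^s)$ rounded profiles, and $\Pi>Q$ implies $\prod_iA_i^{\alpha-1}\gtrsim Q$.

Fix such a profile, and suppose that job $k$ is an insertion with this profile. On the event in (a), for the indices $i$ with $A_i\ge2$ there are distinct $k_i$ such that

$$
0<k-k_i\le CA_i\log n,\qquad S_{k_i}\ge A_i-1.
$$

This condition involves only the i.i.d. sequence of sizes. By a union bound, the expected number of $k\le n\log n$ that satisfy it is

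$$
\lesssim n\log n\prod_{i\le s}\big(A_i^{1-\alpha}\log n\big)\preceq n/Q.
$$

Sum over the profiles and apply Markov's inequality with one more factor of $\log n$. ∎
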